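\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Limits of Equal Treatment in School Choice Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Okumura (2026) shows that every school choice problem with weak priorities has an ex ante stable lottery that satisfies equal treatment of equals (ETE) and is not ordinally dominated by any ex post stable lottery. This note shows that ETE cannot be strengthened to anonymity and neutrality: the result fails under a symmetry that exchanges just two schools. If ex ante stability is weakened to ex post stability, an anonymous, neutral and undominated mechanism exists, but none can be run in expected polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under the same assumption, every anonymous, neutral and ex post stable mechanism that can be so run has an extreme worst case. With probability close to one, it gives almost all students their second-to-last choices, whereas a dominating ex post stable lottery gives almost all students their first choices. Symmetries that move at most eight schools suffice for this lower bound. In contrast, if only ex ante stable lotteries are used for comparison, an anonymous, neutral, ex ante stable and undominated mechanism can be computed in polynomial time.

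\textbf{JEL classification}: C78, D47, D63

\textbf{Keywords:} School choice lottery, Anonymity, Neutrality, Stability, Computational complexity
\newpage

\section{Introduction}

Lotteries are used in school choice so that ties need not be resolved in favor of particular students. Kesten and \"{U}nver (2015) initiate the study of such lotteries under ex ante stability. The basic fairness requirement in this setting is equal treatment of equals (ETE): students with the same preferences and the same priorities should face the same chances.

Okumura (2026) obtains two results by reshuffling a stable matching among equals. First, an ex ante stable lottery that satisfies ETE and is not ordinally dominated by any \textit{ex ante} stable lottery can be found in polynomial time. Second, for a suitable initial matching, the reshuffled lottery is not ordinally dominated even by an \textit{ex post} stable lottery.

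However, ETE protects only exact copies. Suppose that two students are tied at their common first choice and that their situations are mirror images, each having a different neighborhood school as her second choice. Reshuffling among equals may give the contested seat to one of them with certainty, although nothing but names distinguishes the two. The standard way to exclude this is to require \textit{anonymity} and \textit{neutrality}; that is, the names of students and of schools should not matter. At the two extremes of the model, these requirements cost nothing. With strict priorities, deferred acceptance (Gale and Shapley 1962) is anonymous, neutral, ex ante stable, undominated by ex post stable lotteries and computable in polynomial time. When all students are tied everywhere, so is the probabilistic serial mechanism (Bogomolnaia and Moulin 2001).

This note determines how much of Okumura's two results survives when ETE is replaced by anonymity and neutrality. The first survives in full (Theorem 1). The second does not: no anonymous and neutral mechanism is ex ante stable and undominated by ex post stable lotteries, although any three of these four properties are compatible (Theorem 2). ETE is exactly invariance under the symmetries of a problem that move no school, and the impossibility arises as soon as a symmetry may move two.

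Our main result concerns the natural response, which is to settle for ex post stability. An anonymous, neutral and undominated mechanism then exists. However, the assignment probabilities of such a mechanism cannot be computed in polynomial time unless $\mathrm{P}=\mathrm{NP}$, and one cannot even draw a matching from it in expected polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3). The latter bound holds even if efficiency is weakened to a minimal requirement: almost all students should not be left at their second-to-last choices when a dominating ex post stable lottery would give almost all students their first choices. Both bounds use only symmetries that move at most eight schools.

The closest earlier lower bounds are those of Aziz et al. (2026), who show that it is coNP-complete to test whether a given ex post stable random matching is undominated by ex post stable lotteries. Hardness of testing or improving a given lottery does not prevent a mechanism from producing an undominated lottery of its own choice. Indeed, a constrained efficient matching, taken with probability one, is such a lottery, and it can be found in polynomial time (Erdil and Ergin 2008). Theorem 3 shows that under anonymity and neutrality it is hard to produce \textit{any} undominated ex post stable lottery.\footnote{Okumura (2026, Example 1) and Aziz et al. (2026, Example 3) show that particular ex ante stable lotteries, including the outcome of the FDAT mechanism of Kesten and \"{U}nver (2015), can be dominated by ex post stable lotteries. Both examples contain students who obstruct an exchange between others unless they win a tie. We borrow this device. Okumura attributes his example to Minoru Kitahara.}

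\section{Model}

We use the model of Okumura (2026). A \textbf{problem} $(I,C,q,P,\succsim)$ consists of nonempty finite sets $I$ of students and $C$ of schools, positive integer quotas $q_c$ with $\sum_{c}q_c\geq |I|$, a strict preference order $P_i$ over $C$ for each student, and a weak priority order $\succsim_c$ over $I$ for each school. We write $cR_id$ if $cP_id$ or $c=d$. Let $r_i(c)$ be the rank of $c$ in $P_i$, where the first choice has rank one. Student $i$ \textbf{outranks} $j$ at $c$ if $i\succ_c j$.

A \textbf{matching} is a map $\mu:I\rightarrow C$ that assigns at most $q_c$ students to each $c$. It is \textbf{stable} if there are no $i$ and $j$ with $\mu(j)P_i\mu(i)$ and $i\succ_{\mu(j)}j$.\footnote{Adding non-wastefulness to this definition does not affect Theorem 1 or our negative results. The lottery in Theorem 1 always fills every school that some student may prefer to her assignment, and the negative results use problems with $\sum_c q_c=|I|$.} A \textbf{lottery} $\lambda$ is a probability distribution over matchings, and $p_\lambda(i,c)$ denotes the probability that it assigns $i$ to $c$. A lottery is \textbf{ex post stable} if all matchings in its support are stable. It is \textbf{ex ante stable} if there are no students $i,j$ and schools $c,d$ with
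\begin{equation*}
cP_id,\quad i\succ_c j,\quad p_\lambda(i,d)>0,\quad p_\lambda(j,c)>0.
\end{equation*}
Ex ante stability implies ex post stability.

A lottery $\lambda'$ \textbf{ordinally dominates} $\lambda$ if $\sum_{d:dR_ic}p_{\lambda'}(i,d)\geq\sum_{d:dR_ic}p_{\lambda}(i,d)$ for all $i$ and $c$, with at least one strict inequality. Following Aziz et al. (2026), we call a lottery \textbf{constrained-sd-efficient} if it is ex post stable and no ex post stable lottery ordinally dominates it.

Students $i$ and $j$ are \textbf{equals} if $P_i=P_j$ and $i\sim_c j$ for all $c$. A lottery satisfies \textbf{ETE} if equals have the same assignment probabilities. Our starting point is the following result.

\begin{lemma}
(Okumura 2026, Proposition 2) Every problem has an ex ante stable and constrained-sd-efficient lottery that satisfies ETE.
\end{lemma}

A \textbf{renaming} $\sigma$ from one problem to another is a pair of bijections, one between the student sets and one between the school sets, that preserves quotas, preferences and priorities. It carries a matching $\mu$ to the matching $\sigma\mu$ defined by $(\sigma\mu)(\sigma(i))=\sigma(\mu(i))$, and it preserves stability and ranks. A \textbf{mechanism} selects a lottery for each problem. It respects $\sigma$ if the lotteries $\lambda$ and $\lambda'$ selected at the two problems satisfy $p_{\lambda'}(\sigma(i),\sigma(c))=p_\lambda(i,c)$ for all $i$ and $c$. A mechanism is \textbf{anonymous} if it respects all renamings that fix every school, and \textbf{neutral} if it respects all renamings that fix every student. A mechanism is said to have a property of lotteries if every lottery it selects has that property.

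A \textbf{symmetry} is a renaming from a problem to itself. A lottery $\lambda$ is \textbf{$k$-symmetric} if
\begin{equation*}
p_\lambda(\sigma(i),\sigma(c))=p_\lambda(i,c)\quad\text{for all }i\in I\text{ and }c\in C
\end{equation*}
whenever $\sigma$ is a symmetry that moves at most $k$ schools. An anonymous and neutral mechanism is $k$-symmetric for every $k$. Moreover, $0$-symmetry is ETE. To see this, note that exchanging two equals is a symmetry. Conversely, a symmetry that moves no school preserves each student's preference order and the number of students who outrank her at each school. Hence it maps her to an equal.

We next extend Okumura's reshuffling among equals to other symmetries. Fix $k$, and let $\Gamma$ be the group generated by the symmetries that move at most $k$ schools. A matching $\nu$ \textbf{covers} $\mu$ if there is a permutation $\pi$ of $I$ such that, for every $i$, student $\pi(i)$ lies in the $\Gamma$-orbit of $i$ and
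\begin{equation*}
r_{\pi(i)}\bigl(\nu(\pi(i))\bigr)\leq r_i(\mu(i)).
\end{equation*}
It \textbf{strictly covers} $\mu$ if, in addition, one of these inequalities is strict. Note that $\pi$ need not come from a symmetry.

\begin{lemma}
Let $\lambda$ be $k$-symmetric. For each $\mu$ in its support, let $\nu^\mu$ be a stable matching that covers $\mu$, and suppose that the covering is strict for some $\mu$. Let $\lambda'$ be the distribution of $\gamma\nu^\mu$, where $\mu$ is drawn from $\lambda$ and $\gamma$ is drawn independently and uniformly from $\Gamma$. Then $\lambda'$ is ex post stable and ordinally dominates $\lambda$.
\end{lemma}

\textbf{Proof.} Symmetries preserve stability, so $\lambda'$ is ex post stable. Fix a student $i$ with orbit $O$ and a rank $\rho$. The rank that $i$ obtains under $\gamma\nu^\mu$ is the rank that $\gamma^{-1}(i)$ obtains under $\nu^\mu$, and $\gamma^{-1}(i)$ is uniform on $O$. Thus, the probability that $i$ obtains rank at most $\rho$ under $\lambda'$ is the left-hand side of
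\begin{equation*}
\frac{\mathbb{E}\,|\{j\in O: r_j(\nu^\mu(j))\leq\rho\}|}{|O|}\geq\frac{\mathbb{E}\,|\{j\in O: r_j(\mu(j))\leq\rho\}|}{|O|}.
\end{equation*}
The inequality holds by the covering assumption, and it is strict for some $O$ and $\rho$. Since $p_\lambda$ is invariant under $\Gamma$, the right-hand side is the corresponding probability for $i$ under $\lambda$. \textbf{Q.E.D.}\medskip

Our constructions have $\sum_c q_c=|I|$, so every matching fills every school. We describe a student by an initial segment of her preference order, called her \textbf{list}. The last school on the list is her \textbf{home}. The next observation will ensure that students are assigned within their lists.

\begin{lemma}
Suppose that $\sum_c q_c=|I|$. Let $S$ be a set of schools and $X$ a set of $\sum_{c\in S}q_c$ students who form the highest priority class at every school in $S$. Then every stable matching gives each member of $X$ a school at least as good as her worst school in $S$.
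\end{lemma}

\textbf{Proof.} Otherwise, some $i\in X$ prefers every school in $S$ to her assignment. Some seat in $S$ is then held by a student outside $X$, whom $i$ outranks. \textbf{Q.E.D.}

\section{Ex ante stability}

First, we show that Theorem 1 of Okumura (2026) remains true with anonymity and neutrality in place of ETE, provided that a different method is used.

\begin{theorem}
There is an anonymous, neutral and ex ante stable mechanism, computable in polynomial time, whose lottery is never ordinally dominated by an ex ante stable lottery.
\end{theorem}

\textbf{Proof.} Add a null school $\varnothing$ with unlimited capacity, which every student ranks last and at which all students are tied. For a profile $u=(u_i)_{i\in I}$ with $u_i\in C\cup\{\varnothing\}$, say that $i$ \textit{desires} $c$ if $cP_iu_i$. Call $(i,c)$ \textit{admissible} if $cR_iu_i$ and no student who desires $c$ outranks $i$ at $c$. Let $X(u)$ be the polytope of nonnegative matrices that are supported on admissible pairs, have row sums one, and have column sum at most $q_c$ for each $c\in C$.

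Start from $u_i=\varnothing$ for all $i$, so that $X(u)$ is nonempty, and repeat the following steps.

\begin{enumerate}
\item Among the minimizers of the total rank $\sum_{i,c}r_i(c)x_{ic}$ on $X(u)$, take the unique $x$ that minimizes $\sum_{i,c}x_{ic}^2$.
\item Let $u'_i$ be the worst school for $i$ with a positive entry in row $i$ of $x$. If $u'=u$, stop. Otherwise, replace $u$ by $u'$.
\end{enumerate}

We have $u'_iR_iu_i$ for all $i$, so whoever desires a school under $u'$ also desires it under $u$. Hence $x\in X(u')$, and the next round is well defined. There are at most $|I||C|+1$ rounds. Each solves a linear program and a strictly convex quadratic program, which takes polynomial time (Kozlov et al. 1980). Every step has a unique outcome defined without reference to names, so the final matrix respects all renamings.

Let $x$ and $u$ be the final matrix and profile, and call $c\in C$ \textit{full} if its column sum is $q_c$. Since $x$ minimizes the total rank on $X(u)$,
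\begin{equation}
\text{if }(i,c)\text{ is admissible, }cP_id\text{ and }x_{id}>0,\text{ then }c\text{ is full.}\label{full}
\end{equation}
A student $i$ of highest priority among those who desire $c$ is admissible at $c$ and has $x_{iu_i}>0$. Thus, every desired school is full. If $u_i=\varnothing$ for some $i$, all schools in $C$ would be full while holding total mass less than $|I|$, which is impossible. Therefore, $x$ does not use $\varnothing$. By the Birkhoff--von Neumann theorem with capacities (Budish et al. 2013), a lottery with assignment probabilities $x$ can be found in polynomial time. It is ex ante stable because $x$ is supported on admissible pairs.

It remains to prove efficiency, for which we adapt the improvement cycle argument of Erdil and Ergin (2008) and Kesten and \"{U}nver (2015). Suppose that an ex ante stable lottery with assignment probabilities $y$ ordinally dominates this lottery. For each student $i$ whose rows in $x$ and $y$ differ, let $\ell_i$ be her worst school at which they differ. Domination implies $y_{i\ell_i}<x_{i\ell_i}$. Let $B$ be the nonempty set of schools $c$ such that $y_{jc}>x_{jc}$ for some $j$.

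Fix $c\in B$ and such a student $j$. Then $cP_j\ell_jR_ju_j$, so $j$ desires $c$. Let $i=i(c)$ be a student of highest priority among those who desire $c$, where we choose $j$ if possible. If $i\neq j$, then $i\succ_cj$, and ex ante stability implies that $y$ never assigns $i$ below $c$. In that case $\ell_i=u_i$. In both cases, $(i,c)$ is admissible, $cP_i\ell_i$ and $x_{i\ell_i}>0$. By (\ref{full}), $c$ is full.

Consequently, no column sum of $y$ exceeds the corresponding column sum of $x$, and so all column sums agree. This implies $\ell_{i(c)}\in B$ for every $c\in B$. Hence the map $c\mapsto\ell_{i(c)}$ has a cycle. For each $c$ on the cycle, shift the same small amount in row $i(c)$ from $\ell_{i(c)}$ to $c$. The resulting matrix lies in $X(u)$ and has a smaller total rank, a contradiction. \textbf{Q.E.D.}\medskip

Second, we show that Lemma 1 has no such extension.

\subsubsection*{Example 1}

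This example is a mirror-symmetric variant of Example 1 of Okumura (2026). There are six students $i_t,k_t,l_t$ for $t=1,2$, and five schools $a,b_1,b_2,c,d$. School $d$ has two seats and every other school has one. The lists are
\begin{equation*}
i_t:\ a,\ b_t,\ c\qquad\qquad k_t:\ b_t,\ d\qquad\qquad l_t:\ d,\ b_t,
\end{equation*}
and the priorities are
\begin{gather*}
i_1\sim_a i_2,\qquad i_1\sim_c i_2,\qquad l_t\succ_{b_t}i_t\succ_{b_t}k_t,\qquad k_1\sim_d k_2\succ_d l_1\sim_d l_2.
\end{gather*}
At each school, the students not mentioned are tied at the bottom. Complete the preferences so that exchanging the subscripts $1$ and $2$ is a symmetry. This symmetry moves only the schools $b_1$ and $b_2$.

By Lemma 3, applied to $\{a,c\}$, $\{b_1\}$, $\{b_2\}$ and $\{d\}$, a stable matching assigns everyone within her list. Hence it assigns one of $i_1$ and $i_2$ to $a$ and the other to $c$. Let $\lambda$ be ex ante stable and $2$-symmetric. Then $p_\lambda(i_t,a)=p_\lambda(i_t,c)=1/2$. Since $i_t$ prefers $b_t$ to $c$ and outranks $k_t$ there, $p_\lambda(k_t,b_t)=0$. Thus, $k_1$ and $k_2$ always fill $d$, and $l_t$ is always assigned to $b_t$.

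On the other hand, let $\nu_t$ give $i_t$, $k_t$ and $l_t$ their first choices and leave the other three students at home. The students who outrank $k_t$ at $b_t$ have their first choices, and those who outrank $l_t$ at $d$ are at $d$ or better. Every other student is in the highest priority class of her school. Hence $\nu_t$ is stable. The equal mixture of $\nu_1$ and $\nu_2$ leaves the chances of $i_1$ and $i_2$ unchanged and improves those of the other four students. Therefore, it ordinally dominates $\lambda$.

\begin{theorem}
There is a problem at which no $2$-symmetric and ex ante stable lottery is constrained-sd-efficient. In particular, no mechanism is anonymous, neutral, ex ante stable and constrained-sd-efficient. Any three of these four properties are compatible.
\end{theorem}

\textbf{Proof.} Example 1 proves the first two statements, and Theorem 1 gives a mechanism with the first three properties.

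Next, consider the uniform lottery over the stable matchings of minimum total rank. This mechanism is anonymous and neutral. It is constrained-sd-efficient by the argument of Okumura (2026, Proposition 2): a dominating lottery has a smaller expected total rank, and so cannot be supported on stable matchings.

To obtain all properties but neutrality, divide the problems into classes related by renamings that fix every school. Select a lottery from Lemma 1 at one problem in each class, and carry it to each other problem in the class by such a renaming. By $0$-symmetry, the assignment probabilities do not depend on the renaming used, so the mechanism is anonymous. The same argument with renamings that fix every student gives all properties but anonymity, because a symmetry that fixes a student must fix every school. \textbf{Q.E.D.}\medskip

Since no symmetry moves exactly one school, Lemma 1 shows that the number two in Theorem 2 is the smallest possible.

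\section{Ex post stability}

We now require only ex post stability. By Theorem 2, an anonymous, neutral and constrained-sd-efficient mechanism exists. We ask whether any such mechanism is tractable.

A mechanism may be easy to run even if its assignment probabilities are hard to compute. We therefore call a mechanism \textbf{samplable} if a randomized algorithm, given a problem, draws a matching from the selected lottery in expected polynomial time. For $\varepsilon\in(0,1)$, we call a lottery \textbf{$\varepsilon$-poor} if both of the following hold.

\begin{enumerate}
\item With probability at least $1-\varepsilon$, it assigns at least $(1-\varepsilon)|I|$ students to their second-to-last choices.
\item It is ordinally dominated by an ex post stable lottery that, with probability at least $1-\varepsilon$, assigns at least $(1-\varepsilon)|I|$ students to their first choices.
\end{enumerate}

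Recall that RP is the class of decision problems solvable in randomized polynomial time with no false positives.

\begin{theorem}
Consider any $8$-symmetric and ex post stable mechanism, for example any anonymous, neutral and ex post stable mechanism.
\begin{enumerate}
\item[(a)] If it is constrained-sd-efficient and its assignment probabilities can be computed in polynomial time, then $\mathrm{P}=\mathrm{NP}$.
\item[(b)] If it is samplable and $\mathrm{NP}\neq\mathrm{RP}$, then for every $\varepsilon\in(0,1)$ it selects an $\varepsilon$-poor lottery at some problem. In particular, it is not constrained-sd-efficient.
\end{enumerate}
\end{theorem}

We reduce from stable marriage with ties. A \textbf{marriage instance} has $n\geq1$ men and $n$ women. Each man strictly ranks a subset of the women, who are called acceptable to him, and each woman has a weak order over the men. A \textbf{solution} is a bijection $F$ from the men to the women such that $F(m)$ is acceptable to $m$ for every $m$, and there is no pair $(m,w)$ in which $m$ prefers $w$ to $F(m)$ and $w$ strictly prefers $m$ to $F^{-1}(w)$.

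\begin{lemma}
(Manlove et al. 2002) Deciding whether a marriage instance has a solution is NP-complete.
\end{lemma}

The idea is to place two copies of a marriage instance in one problem. Two contests between tied students determine which copy is active. Who wins them makes no difference to the contestants once a lottery is averaged over symmetries. If the active copy is solved, the students of the inactive copy can enter a school that they prefer to anything obtainable when their own copy is active. Thus, a failed attempt in either copy is covered by a solution in the other, and an efficient lottery must solve the instance in every realization.

\subsubsection*{Construction}

Fix a marriage instance and a positive integer $K$. There are four \textit{gates} $g_t$ and four \textit{hubs} $h_t$, whose subscripts are read modulo $4$. There are schools $a_t,a'_t,b_t,b'_t,e_t,f_t$, and a school $w_t$ for each woman $w$, whose subscripts are read \textit{modulo $2$}. Finally, there is a single school $z$.

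For each $t$ modulo $4$, there are the following students. The set $A_t$ contains one copy of each man $m$, and $T_t$ contains one tenant for each woman $w$.

\begin{center}
\small
\begin{tabular}{lll}
Students & Number & List (the last school is the home)\\ \hline
contestant $k_t$ & $1$ & $a_t,\ g_{t-1},\ g_t,\ h_{t-1},\ h_t,\ a'_t$\\
relays $U_t$ & $2n$ & $b_t,\ g_t,\ b'_t$\\
applicants $A_t$ & $n$ & $h_{t+1},\ h_{t+3}$, [$w_t$ for acceptable $w$, in the order of $m$], $f_t$\\
tenants $T_t$ & $n$ & $h_{t+1},\ h_{t+3},\ g_t,\ g_{t+2},\ h_t,\ h_{t+2},\ e_0,\ w_t$\\
movers $V_t$ & $2n$ & $h_{t+1},\ h_{t+3},\ f_t,\ g_t$\\
donors $D_t$ & $6n$ & $f_{t+1},\ b'_{t+1}$, [$w_{t+1}$ for all $w$, in a fixed order], $h_t$\\
crowd $Q_t$ & $K$ & $e_{t+1}$, [all schools except $e_0,e_1,z$], $e_t$\\
guard & $1$ & [all schools except $e_0,e_1,z$], $z$
\end{tabular}
\end{center}

We write $\bar{U}_t=U_t\cup U_{t+2}$, and likewise for the other sets. Quotas and priorities are as follows. Students in the same displayed set are tied, except that $w_t$ orders $\bar{A}_t$ as woman $w$ orders the men, with the two copies of a man tied.

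\begin{center}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
School & Quota & Priority\\ \hline
$a_t$, $a'_t$ & $1$ each & $\{k_t,k_{t+2}\}$\\
$b_t$ & $2n$ & $\bar{U}_t$\\
$b'_t$ & $2n$ & $\bar{U}_t\succ\bar{D}_{t+1}$\\
$f_t$ & $2n$ & $\bar{A}_t\succ\bar{V}_t\cup\bar{D}_{t+1}$\\
$w_t$ & $2$ & \{the two tenants with home $w_t$\} $\succ\bar{A}_t\succ\bar{D}_{t+1}$\\
$g_t$ & $2n$ & $V_t\succ U_t\cup\{k_t,k_{t+1}\}\succ\bar{T}_t$\\
$h_t$ & $6n$ & $D_t\succ\{k_t,k_{t+1}\}\succ\bar{T}_t\succ\bar{A}_{t+1}\cup\bar{T}_{t+1}\cup\bar{V}_{t+1}$\\
$e_0$ & $2K$ & $\bar{Q}_0\succ\bar{T}_0\cup\bar{T}_1\succ\bar{Q}_1$\\
$e_1$ & $2K$ & $\bar{Q}_1\succ\bar{Q}_0$\\
$z$ & $4$ & \{the four guards\}
\end{tabular}
\end{center}

At every school other than $z$, the four guards form the next priority class. At every school, all remaining students are tied at the bottom. The numbers of students and of seats are both $4K+48n+8$. Apart from the guards and the crowd, every student who lists a school appears in its row of the table. The home of a crowd member is her second-to-last choice.

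Let $\sigma$ add $2$ to the index $t$ of every student and school, and fix $z$. For $t=0,1$, complete the unspecified parts of the preferences arbitrarily, giving the same order to all members of $U_t$. For $t=2,3$, use the images of these orders under $\sigma$. Then $\sigma$ is a symmetry, and the only schools it moves are the four gates and the four hubs. We use covering with $k=8$. Since the members of $U_t$ are equals, each of the sets $\bar{U}_t$ and $\{k_t,k_{t+2}\}$ lies within one $\Gamma$-orbit.

We first record what all stable matchings have in common. Say that $k_t$ \textit{wins} if she is assigned to $a_t$.

\begin{lemma}
At a stable matching, every student is assigned within her list, the guards fill $z$, the crowd fills $e_0$ and $e_1$, and the contestants fill $a_0,a_1,a'_0,a'_1$. There is exactly one $t$ modulo $4$, called the \textbf{open index}, such that both $k_t$ and $k_{t+1}$ win. For every $s\neq t$, hub $h_s$ is filled by $D_s$, and gate $g_s$ contains only members of $V_s\cup U_s$.
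\end{lemma}

\textbf{Proof.} Apply Lemma 3 to the sets $\{a_s,a'_s\}$ and $\{b_s,b'_s\}$ and to each remaining school separately. This shows that everyone is assigned within her list. Only the guards list $z$, so they fill it. A guard prefers every school outside $\{e_0,e_1,z\}$ to $z$ and outranks the crowd there. Hence the crowd is assigned to $e_0$ and $e_1$, and fills them.

It follows that $a_s$ and $a'_s$ are filled by $k_s$ and $k_{s+2}$. Thus, one contestant with an even index and one with an odd index win, and these indices are $t$ and $t+1$ for a unique $t$. If $s\neq t$, one of $k_s$ and $k_{s+1}$ is at home and prefers both $g_s$ and $h_s$. Neither school can contain a student whom she outranks, which gives the last statement. \textbf{Q.E.D.}\medskip

By Lemma 5, the only gate that can contain tenants is $g_t$, where $t$ is the open index. Call a stable matching \textbf{revealing} if it assigns $2n$ tenants to gates; that is, if it assigns all of $\bar{T}_t$ to $g_t$. A stable matching that is not revealing assigns at most $2n-1$ tenants to gates.

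\begin{lemma}
If there is a revealing stable matching, then the marriage instance has a solution.
\end{lemma}

\textbf{Proof.} Let $t$ be the open index. The tenants in $\bar{T}_t$ are at $g_t$, and the donors in $\bar{D}_{t+1}$ are at home by Lemma 5. Hence the $2n$ seats of the schools $w_t$ are filled by the $2n$ applicants in $\bar{A}_t$. Join $m$ to $w$ once for each copy of $m$ assigned to $w_t$. This bipartite multigraph is $2$-regular, so it contains a perfect matching $F$. All pairs in $F$ are acceptable.

Suppose that $m$ prefers $w$ to $F(m)$ and that $w$ strictly prefers $m$ to $F^{-1}(w)$. Then a copy of $m$ assigned to $F(m)_t$ prefers $w_t$ and outranks a copy of $F^{-1}(w)$ assigned there. This contradicts stability, so $F$ is a solution. \textbf{Q.E.D.}

\begin{lemma}
Let $\mu$ be a stable matching with open index $t$ that is not revealing. Then the relays fill $b_0,b_1,b'_0,b'_1$. Every student other than the contestants, the relays and the members of $\bar{A}_t\cup\bar{T}_t\cup V_t$ is at home. In particular, the donors fill all hubs and the crowd is at home.
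\end{lemma}

\textbf{Proof.} Take $\tau\in\bar{T}_t$ who is not assigned to $g_t$. Let
\begin{align*}
X&=\bar{U}_{t+1}\cup\bar{A}_{t+1}\cup\bar{T}_{t+1}\cup\bar{V}_{t+1}\cup D_t,\\
S&=\{b_{t+1},\,b'_{t+1},\,f_{t+1},\,g_{t+1},\,g_{t+3},\,h_t\}\cup\{w_{t+1}: w\text{ is a woman}\}.
\end{align*}
Outside $S$, members of $X$ list only $e_0$ and hubs other than $h_t$. By Lemma 5, they are therefore assigned within $S$. Since $X$ has $18n$ members and $S$ has $18n$ seats, $X$ fills $S$. In particular, no member of $\bar{T}_t$ is at $h_t$. Lemma 5 excludes the other schools that $\tau$ lists above her home, so she is at home.

Thus, $\tau$ prefers both $e_0$ and $h_t$ to her assignment. She outranks $\bar{Q}_1$ at $e_0$, so the crowd is at home. She outranks every member of $X\setminus D_t$ at $h_t$, so $D_t$ fills $h_t$. Hence all donors are at home.

Now only relays can occupy $b_0,b_1,b'_0,b'_1$, and these $8n$ seats take all of the relays. By Lemma 5, $V_s$ then fills $g_s$ for every $s\neq t$. Therefore, only $\bar{A}_{t+1}$ can occupy $f_{t+1}$, and these applicants are at home. Finally, every school that a member of $\bar{T}_{t+1}$ lists above her home is filled by donors, movers or the crowd. Hence these tenants are at home as well. \textbf{Q.E.D.}\medskip

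The next result is the step at which a solution in one copy replaces a failed attempt in the other.

\begin{lemma}
Suppose that the marriage instance has a solution. Then every stable matching that is not revealing is strictly covered by a stable matching that gives the whole crowd their first choices.
\end{lemma}

\textbf{Proof.} Let $F$ be a solution, and let $\mu$ be a stable matching with open index $t$ that is not revealing. Define $\nu$ as follows.

\begin{enumerate}
\item Contestants $k_{t+1}$ and $k_{t+2}$ win.
\item The two copies of $m$ in $\bar{A}_{t+1}$ go to $F(m)_{t+1}$. The sets $\bar{T}_{t+1}$, $V_{t+1}$ and $U_{t+1}$ go to $g_{t+1}$, $f_{t+1}$ and $b_{t+1}$, respectively.
\item The $6n$ students in $\bar{A}_t\cup\bar{T}_t\cup V_t$ go to $h_{t+1}$. The sets $U_t$ and $U_{t+2}$ go to $g_t$ and $b_t$, respectively. The donors in $D_{t+1}$ take the $6n$ seats of $f_t$, $b'_t$ and the schools $w_t$, in any way.
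\item Each crowd member goes to her first choice, and all other students stay at home.
\end{enumerate}

Every school is exactly filled, so $\nu$ is a matching.

First, we show that $\nu$ is stable. At $w_{t+1}$, the occupants are the copies of $F^{-1}(w)$. They are outranked only by two tenants, who prefer their assignment $g_{t+1}$, and by applicants whom $w$ strictly prefers. None of these applicants prefers $w_{t+1}$ to her assignment, because $F$ is a solution. The following table lists all other schools that are not filled from their highest priority class.

\begin{center}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
School & Occupants from & Students who outrank an occupant (their assignment)\\ \hline
$b'_t$ & $D_{t+1}$ & $U_t$ ($g_t$), $U_{t+2}$ ($b_t$)\\
$f_t$ & $D_{t+1}$ & $\bar{A}_t$ ($h_{t+1}$)\\
$w_t$ & $D_{t+1}$ & $\bar{A}_t$ and two members of $\bar{T}_t$ ($h_{t+1}$)\\
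$g_t$ & $U_t$ & $V_t$ ($h_{t+1}$)\\
$f_{t+1}$ & $V_{t+1}$ & $\bar{A}_{t+1}$ (above home)\\
$g_{t+1}$ & $\bar{T}_{t+1}$ & $V_{t+1}$ ($f_{t+1}$); $U_{t+1}$, $k_{t+1}$, $k_{t+2}$ (first choice)\\
$h_{t+1}$ & $\bar{A}_t\cup\bar{T}_t\cup V_t$ & $D_{t+1}$ (above home); $k_{t+1}$, $k_{t+2}$ (first choice); $\bar{T}_{t+1}$ ($g_{t+1}$)\\
$e_0$ & $\bar{Q}_1$ & $\bar{Q}_0$ (first choice); $\bar{T}_t$ ($h_{t+1}$); $\bar{T}_{t+1}$ ($g_{t+1}$)\\
$e_1$ & $\bar{Q}_0$ & $\bar{Q}_1$ (first choice)
\end{tabular}
\end{center}

In each row, every student in the last column prefers her assignment to the school in the first column. Hence $\nu$ is stable.

Second, we show that $\nu$ strictly covers $\mu$. Under both matchings, each pair $\{k_s,k_{s+2}\}$ has one member at her first choice and one at her sixth. By Lemma 7, under $\mu$ each $\bar{U}_s$ has $2n$ members at their first choice and $2n$ at their third. Under $\nu$, it has $2n$ members at their first choice and $2n$ at their second or third. Thus, the required permutation $\pi$ can be chosen within each of these sets.

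Let $\pi$ fix all other students. Members of $\bar{A}_t\cup\bar{T}_t\cup V_t$ are not at hubs under $\mu$, and they prefer $h_{t+1}$ to every school that is not a hub. The remaining students are at home under $\mu$ by Lemma 7, and are assigned within their lists under $\nu$. The crowd is strictly better off. \textbf{Q.E.D.}\medskip

Combining these lemmas, we have the following result.

\begin{proposition}
Suppose that the marriage instance has a solution. Let $\lambda$ be an $8$-symmetric and ex post stable lottery that draws a matching that is not revealing with probability $\delta>0$. Then, with probability at least $\delta$, it assigns at least $4K$ students to their second-to-last choices. Moreover, it is ordinally dominated by an ex post stable lottery that, with probability at least $\delta$, assigns at least $4K$ students to their first choices.
\end{proposition}

\textbf{Proof.} The first statement follows from Lemma 7. For the second, let $\nu^\mu=\mu$ if $\mu$ is revealing, and let $\nu^\mu$ be given by Lemma 8 otherwise. Apply Lemma 2, and note that a symmetry preserves the number of students who receive their first choices. \textbf{Q.E.D.}\medskip

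\textbf{Proof of Theorem 3.} First, we show (a). Given a marriage instance, construct the problem with $K=1$. From the assignment probabilities, compute the expected number of tenants assigned to gates. If the instance has a solution, then constrained-sd-efficiency and Proposition 1 imply that every matching in the support is revealing, so this number is $2n$. Otherwise, it is at most $2n-1$ by Lemma 6. Hence the problem in Lemma 4 is solved in polynomial time, and $\mathrm{P}=\mathrm{NP}$.

Second, we show (b). Suppose that, for some $\varepsilon\in(0,1)$, the mechanism never selects an $\varepsilon$-poor lottery. Given a marriage instance, construct the problem with $K=\lceil(12n+2)/\varepsilon\rceil$. It has polynomial size and satisfies $4K\geq(1-\varepsilon)|I|$. If the instance has a solution, then the mechanism draws a revealing matching with probability greater than $\varepsilon$, since otherwise its lottery would be $\varepsilon$-poor by Proposition 1. If the instance has no solution, then it never draws a revealing matching, by Lemma 6.

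Let $L$ be a polynomial bound on the expected running time of the sampler. Run the sampler for at most $2L/\varepsilon$ steps, and accept if it outputs a matching that assigns $2n$ tenants to gates. An instance without a solution is never accepted. By Markov's inequality, an instance with a solution is accepted with probability at least $\varepsilon/2$. A constant number of repetitions raises this probability to $1/2$. By Lemma 4, $\mathrm{NP}=\mathrm{RP}$, a contradiction. \textbf{Q.E.D.}\medskip

Under ex ante stability, the same loss occurs without any assumption on computation. This strengthens the conclusion of Example 1, at the cost of a symmetry that moves more schools.

\begin{proposition}
For every $\varepsilon\in(0,1)$, there is a problem at which every $8$-symmetric and ex ante stable lottery is $\varepsilon$-poor.
\end{proposition}

\textbf{Proof.} Apply the construction to one man and one woman who is acceptable to him, with $K=\lceil14/\varepsilon\rceil$. Let $\lambda$ be $8$-symmetric and ex ante stable. By Lemma 5 and invariance under $\sigma$, each $k_t$ is at home with probability $1/2$. She prefers $g_t$ to her home and outranks every tenant there. Hence no tenant is ever assigned to a gate, and Proposition 1 applies with $\delta=1$. \textbf{Q.E.D.}\medskip

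Okumura (2026) asks for an efficient algorithm that finds a lottery as in Lemma 1. By Theorem 2, the output of any such algorithm must sometimes depend on the names of the students or of the schools. Numbering the students and schools uniformly at random before running the algorithm removes this dependence and preserves ex post stability. By Theorem 3, however, this repair, like any other samplable and ex post stable one, yields an $\varepsilon$-poor lottery at some problem unless $\mathrm{NP}=\mathrm{RP}$. These are worst-case statements about problems with exact symmetries. We do not know whether the number eight in Theorem 3 can be reduced.

\section*{References}

\begin{description}
\item Aziz, H., Bir\'{o}, P., Cs\'{a}ji, G., Demeulemeester, T. 2026. Smart Lotteries in School Choice: Ex-ante Pareto-Improvement with Ex-post Stability. arXiv:2602.10679.

\item Bogomolnaia, A., Moulin, H. 2001. A New Solution to the Random Assignment Problem. Journal of Economic Theory 100, 295--328.

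\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing Random Allocation Mechanisms: Theory and Applications. American Economic Review 103, 585--623.

\item Erdil, A., Ergin, H. 2008. What's the Matter with Tie-Breaking? Improving Efficiency in School Choice. American Economic Review 98, 669--689.

\item Gale, D., Shapley, L. S. 1962. College Admissions and the Stability of Marriage. American Mathematical Monthly 69, 9--15.

\item Kesten, O., \"{U}nver, M. U. 2015. A Theory of School-Choice Lotteries. Theoretical Economics 10, 543--595.

\item Kozlov, M. K., Tarasov, S. P., Khachiyan, L. G. 1980. The Polynomial Solvability of Convex Quadratic Programming. USSR Computational Mathematics and Mathematical Physics 20(5), 223--228.

\item Manlove, D. F., Irving, R. W., Iwama, K., Miyazaki, S., Morita, Y. 2002. Hard Variants of Stable Marriage. Theoretical Computer Science 276, 261--279.

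\item Okumura, Y. 2026. A Simple Method for School Choice Lotteries. arXiv:2605.06721.
\end{description}

\end{document}
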